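# BO-Rehearse: Pooling an expert's private feature space with an AI's kernel through proposals on hypothetical data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper introduces BO-Rehearse, a human-AI teaming method for black-box optimization in which the expert only proposes experiments. We assume that both partners' models contain the objective, and that the expert computes exact Gaussian process posteriors with a fixed private kernel whose feature space contains the constants. The expert may be greedy, optimistic or only a weak maximizer. The AI knows bounds on the expert's complexity and may show the expert hypothetical data. After a rehearsal whose length is roughly the product of the two information gains, regret is governed by the AI's kernel *restricted to the expert's feature space*. On finite domains, the leading term matches, up to logarithms, the minimax regret of an AI to which that space is disclosed. For a pair of sufficiently smooth Matérn models, the team is polynomially faster than the minimax rate of either model. We also give instances on which sharing true results with a GP-UCB expert yields no such gain. Finally, for finite-dimensional models under a common dimension bound, the cost of rehearsal is nearly optimal among protocols in which the expert's proposals depend on neither the AI's kernel nor the real outcomes.

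## 1 Introduction

Bayesian optimization (BO) saves experiments by exploiting a model of the objective. A domain expert and an AI usually hold different models. The expert may know which variables matter, or which symmetries hold, while the AI makes precise use of smoothness. The set of functions allowed by both models can be far smaller than the set allowed by either. This is the natural reason to expect a team to outperform its members.

Experts, however, often cannot write their models down. Gupta et al. (2023) therefore proposed BO-Muse, in which a human with a private kernel and an AI each recommend one experiment per batch. Their aim is convergence faster than either partner achieves alone. Their regret bound is a generalized mean of two single-agent bounds, so it never falls below the smaller one. This leaves open whether a team can exploit the *intersection* of two models when the expert does nothing but recommend experiments.

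We show that it can, if the AI may ask what the expert would try next on hypothetical data. The AI displays random noise and repeatedly adjusts the displayed results at the designs the expert recommends. This cancels the part of the noise that the expert's features can represent. The expert cannot react to the rest, so the rest survives. What remains is a random linear equation that nearly holds for every function in the expert's model, and that is likely to fail for any given function far from it. We call such an equation a *check*. The AI conditions its own Gaussian process on the checks.

Under the expert model of Section 3, the contributions are:

- An algorithm that turns proposals into checks, without knowing the expert's features or acquisition rule;
- A regret bound in terms of the pooled model, whose leading term is minimax optimal up to logarithms on finite domains (Theorem 1, Corollary 2);
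- Lower bounds for the original BO-Muse protocol and for one-way protocols (Theorem 3); and
- A pair of Matérn models for which the team improves on the minimax exponent of both partners (Corollary 4).

## 2 Background

### 2.1 Human machine partnerships

Several methods ask the expert for explicit knowledge, such as a prior on the optimum (Hvarfner et al., 2022) or a narrowed design space (Thomas et al., 2026). Others use corrections (Arun Kumar et al., 2022), accept/reject labels (Xu et al., 2024) or pairwise comparisons (Haltia et al., 2026). Xu et al. prove that advice does not worsen the AI's rate. We know of no earlier guarantee that improves on both partners' minimax rates from proposals alone.

Outside optimization, Wilson et al. (2015) infer human kernels from drawn extrapolations, and Collina et al. (2025) combine private features through exchanges between the parties. Our cancellation step draws on kernel herding (Chen et al., 2010) and weak greedy approximation (Temlyakov, 2000). Here the algorithm cannot evaluate the kernel or measure its progress, and the useful output is the residual.

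### 2.2 Bayesian Optimization

We maximize $f^\star:\mathbb X\to\mathbb R$ from evaluations with independent $N(0,1)$ noise. Kernels satisfy $K(x,x)\le1$, and $\|\cdot\|_K$ is the reproducing kernel Hilbert space (RKHS) norm. For a finitely supported probability measure $\pi$, put $\Sigma_\pi=\sum_x\pi\{x\}K(x,\cdot)\otimes K(x,\cdot)$. The maximum information gain is
$$\gamma_K(t)=\sup_\pi\tfrac12\ln\det(I+t\Sigma_\pi).$$
It is within a factor of two of the usual quantity of Srinivas et al. (2010); see Appendix A.1.

For a known kernel, phased elimination has regret $\tilde O(\sqrt{S\gamma_K(S)})$ over $S$ experiments on a finite candidate set (Li and Scarlett, 2022). We use two further results.

- **Ma and Scarlett (2026).** Let $K$ be nonconstant and continuous on a compact subset of $\mathbb R^d$, and let $D_K$ be the diameter of its set of feature vectors. The minimax expected regret over its unit ball is at least $c\min(1,D_K)\sqrt{S\gamma_K(S)/\ln(e+S)}$, for an absolute $c>0$.
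- **Janz et al. (2026).** A Matérn kernel whose RKHS is the Sobolev space $H^p([0,1]^d)$, $p>d/2$, has $\gamma_K(t)\asymp t^{d/(2p)}$.

## 3 The Human Optimization Model

As in BO-Muse, hats mark the expert and breves mark the AI. The expert has a fixed private kernel $\hat K$, with RKHS $\hat{\mathcal H}$ and gain $\hat\gamma$.

A dataset $\mathbb D$ lists designs $x_i$, results $y_i$ and precisions $w_i>0$ (inverse noise variances). On seeing it, the expert forms the posterior mean
$$\mu_{\mathbb D}=\arg\min_h\ \|h\|_{\hat K}^2+\sum_iw_i(h(x_i)-y_i)^2$$
and proposes a design $\hat x$. The AI observes only $\hat x$. Write $\operatorname{osc}\mu=\sup\mu-\inf\mu$ and $\operatorname{mid}\mu=(\sup\mu+\inf\mu)/2$. We assume the following.

**(A1) Knowledge.** The constant function satisfies $\|1\|_{\hat K}\le\hat B$. Some $\hat f$ with $\|\hat f\|_{\hat K}\le\hat B$ satisfies $\|f^\star-\hat f\|_\infty\le\hat\epsilon$.

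**(A2) Results act through the model.** Given the past, the law of $\hat x$ depends only on the batch number, the displayed designs and precisions, and the function $\mu_{\mathbb D}$.

**(A3) Weak maximization.** For some $\alpha\in(0,1]$ and $\Delta>0$, and every $\mathbb D$,
$$\mathbb E\left(\operatorname{mid}\mu_{\mathbb D}+\tfrac\alpha2\operatorname{osc}\mu_{\mathbb D}-\mu_{\mathbb D}(\hat x)\right)_+\le\Delta .$$

A greedy expert satisfies (A2) and (A3) with $\alpha=1$, under any fixed tie-breaking rule. So does a GP-UCB expert whose scheduled multiplier on the standard deviation lies in $[0,\Delta]$. This includes the enlarged-confidence rule used in BO-Muse. On finite domains, Thompson sampling and softmax choice also qualify.

The next assumption is optional and strengthens the conclusion.

**(A4) Finite sensitivity.** Suppose two datasets have the same designs and precisions, and their posterior means differ by $h$. Then the laws of the proposals differ in total variation by at most $H\,(\|h\|_{\hat K}^2+\sum_iw_ih(x_i)^2)^{1/2}$.

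Thompson sampling satisfies (A4) with $H=1/2$, by Pinsker's inequality.

## 4 Framework

The AI has a kernel $\breve K$, with RKHS $\breve{\mathcal H}$ and gain $\breve\gamma$, and $\|f^\star\|_{\breve K}\le1$. It knows a finite set $\mathbb X_0$ containing a design whose value is within $S^{-1/2}$ of optimal. Each batch $s=1,\dots,S$ contains one expert proposal $\hat x_s$ and one AI design $\breve x_s$. The regret is
$$R_S=\sum_{s=1}^S\Big(\sup f^\star-\max\{f^\star(\hat x_s),f^\star(\breve x_s)\}\Big).$$
Our upper bounds hold for the AI's designs alone and never use the outcomes of the expert's proposals. They can therefore be compared directly with single-agent rates.

The AI fixes any set $Z\subset\mathbb X$ of $n$ reference designs. Let $G=n^{-1}[\hat K(z,z')]_{z,z'\in Z}$. For $r\ge0$, let $U_r\subset\mathbb R^Z$ be spanned by the constant vector and the eigenvectors of $G$ with eigenvalue greater than $r^2$. Thus $U_0=\hat{\mathcal H}|_Z$ is the expert's feature space on $Z$. Define
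$$\operatorname{dist}(g)=n^{-1/2}\min_{v\in U_r}\big\|g|_Z-v\big\|_2 .$$
The **pooled kernel** $K_\epsilon$ is the reproducing kernel of $\breve{\mathcal H}$ under the norm
$$\|g\|_{K_\epsilon}^2=\|g\|_{\breve K}^2+\epsilon^{-2}\operatorname{dist}(g)^2 .\tag{1}$$
It describes an AI that has been told the expert's feature space and enforces it to tolerance $\epsilon$. Neither partner knows $K_\epsilon$.

### 4.1 The BO-Rehearse Algorithm

Write $[x]$ for the unit mass at $x$. For a finitely supported signed measure $\ell$, write $\ell(g)=\sum_x\ell\{x\}g(x)$. The schedule $(L,M,\lambda_t,\eta_t)$ is given in Section 4.3.

> **Algorithm 1: BO-Rehearse**
>
> **Rehearsal** (the first $Q=2JL$ batches). The AI chooses its real experiments by phased elimination with $\breve K$. Meanwhile, for $j=1,\dots,J$:
>
> 1. Draw $\zeta\sim N(0,I_n)$, and let $\bar\zeta$ be the average of its coordinates. Set
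> $$\ell_0=\xi=n^{-1/2}\sum_{z\in Z}(\zeta_z-\bar\zeta)[z],\qquad W_0=n^{-1}\sum_{z\in Z}[z].$$
> 2. For $t=0,\dots,L-1$, show the expert two datasets, one for each sign. Each atom $x$ of $W_t$ appears with result $\pm M\ell_t\{x\}/W_t\{x\}$ and precision $W_t\{x\}/\lambda_t$. Receive proposals $x_t^+$ and $x_t^-$, and set
> $$\ell_{t+1}=\ell_t-\eta_t([x_t^+]-[x_t^-]),\qquad W_{t+1}=W_t+\frac{[x_t^+]+[x_t^-]}{2L}.$$
> 3. Store the check $\ell^{(j)}=\ell_L$.
>
> **Optimization** (the remaining batches). Let $K_{\rm team}$ be the covariance of $g\sim\mathrm{GP}(0,\breve K)$ after observing each $\ell^{(j)}(g)$ with noise variance $\epsilon^2$. Restart phased elimination with $K_{\rm team}$ and norm bound $\sqrt2$.

### 4.2 Convergence and Regret Bounds

**Theorem 1.** *Assume (A1)–(A3). Fix $\epsilon\in(0,1]$ and $\delta\in(0,1/7)$. Choose $\Lambda$, $\Gamma$ and an integer $J$ with*
$$J\ge24\Big(\breve\gamma(\Lambda)+\ln\frac1\delta\Big),\qquad \Gamma\ge\hat\gamma(\Lambda)+\ln\frac J\delta,\qquad \Lambda\ge\frac{800\hat B^4J\Gamma}{\alpha^2\epsilon^2},\tag{2}$$
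*and suppose $\hat\epsilon\le\Lambda^{-1/2}$. Take $r=0$ in (1), or $r=(8LHM\Lambda)^{-1}$ if (A4) also holds.*

*Then the rehearsal uses $Q=O(\alpha^{-2}J\Gamma\ln^2\Lambda)$ proposals. With probability at least $1-7\delta$,*
$$R_S\le C\sqrt{\ln\frac{|\mathbb X_0|S}{\delta}}\left(\sqrt{S\big(1+\gamma_{K_\epsilon}(S)\big)}+\sqrt{Q'\big(1+\breve\gamma(Q')\big)}\right),$$
*where $Q'=\min(Q,S)$ and $C$ is an absolute constant.*

All proofs are in the appendix. The individual information gains affect only the second term, which is the cost of rehearsal. The number of proposals does not depend on $n$ or $\Delta$.

On a finite domain we can compare with exact disclosure. Take $Z=\mathbb X_0=\mathbb X$ and $r=0$. Give $\mathcal H_\cap=\hat{\mathcal H}\cap\breve{\mathcal H}$ the AI's norm, and call its kernel $K_\cap$. Let $\omega\in(0,1]$ satisfy
$$\operatorname{dist}(g)\ge\omega\|g\|_{\breve K}\quad\text{for all }g\in\breve{\mathcal H}\text{ orthogonal to }\mathcal H_\cap .$$
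Such an $\omega$ exists because the spaces are finite-dimensional.

**Corollary 2.** *Let $\mathbb X$ be finite, and assume (A1)–(A3) with $\hat\epsilon=0$. Suppose the AI knows valid values of $\hat B,\alpha,\Delta,\omega$ and upper bounds $\hat m,\breve m$ on the two dimensions. With $\epsilon=\omega/\sqrt S$, the rehearsal needs $\tilde O(\hat m\breve m/\alpha^2)$ proposals, and with probability at least $1-7\delta$,*
$$R_S=\tilde O\left(\sqrt{S\big(1+\gamma_{K_\cap}(S)\big)}+\min\Big\{\sqrt{\breve mS},\ \breve m\sqrt{\hat m}/\alpha\Big\}\right).$$
*The hidden factors are polylogarithmic in $S,|\mathbb X|,\hat m,\breve m,\hat B,1/\omega,1/\alpha$ and $1/\delta$.*

A single finite $\hat B$ covers the whole unit ball of $\mathcal H_\cap$. By the lower bound of Ma and Scarlett, for each nonconstant $K_\cap$ the first term is minimax optimal up to logarithms, even for an optimizer that is handed the expert's feature space.

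We next ask whether the rehearsal could be dropped or shortened. Let $\mathcal C(m,k)$ consist of the finite instances satisfying (A1) with $\hat\epsilon=0$ and
$$|\mathbb X|\le6m,\quad \dim\hat{\mathcal H},\ \dim\breve{\mathcal H}\le4m,\quad \dim\mathcal H_\cap\le k,\quad \hat B\le\sqrt{6m},\quad \omega\ge S^{-20}.$$
For constant $\alpha$, Corollary 2 gives on this class
$$R_S=\tilde O\big(\sqrt{kS}+\min\{\sqrt{mS},\,m^{3/2}\}\big).\tag{3}$$

Call a team *one-way* if the expert's proposals depend only on $\hat K$, the class parameters and random coins, which may be shared with the AI. The expert may otherwise run any algorithm. BO-Rehearse is one-way.

**Theorem 3.** *Let $m$ be sufficiently large and $40\le k\le m\le S$.*

*(a) Suppose the expert sees exactly the true results, as in BO-Muse, and runs GP-UCB with any fixed schedule of multipliers in $[0,S]$. There are $m$ instances in $\mathcal C(m,2)$, an initial design and a tie-breaking rule such that every AI policy has $\mathbb ER_S\ge\sqrt{mS}/80$ on one of the instances.*

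*(b) Every one-way team has, on some instance in $\mathcal C(m,k)$,*
$$\mathbb ER_S=\Omega\Big(\sqrt{kS}+\min\big\{\sqrt{mS},\ m^{3/2}/\sqrt{\ln m}\big\}\Big).$$

Thus (3) is the minimax regret of one-way teams up to logarithms. In the worst case, teaming starts to help near $S=m^2$ and reaches the pooled rate near $S=m^3/k$.

### 4.3 Tuning Parameter Selection

Given (2), put
$$u=\ln\frac{\Lambda}{8\hat B^2},\qquad L=\left\lceil\frac{80u^2\Gamma}{\alpha^2}\right\rceil,\qquad \kappa=\frac uL,$$
$$\lambda_t=\frac{e^{\kappa t}}\Lambda,\qquad \rho_t=4\sqrt\Gamma\,e^{-\kappa t/2},\qquad \eta_t=\frac{\kappa\rho_t}{2\alpha},\qquad M=\frac{16u\Delta J}{\alpha\rho_L\delta}.$$
Since $\hat B\ge1$, we have $u\ge1$, $\Gamma\ge1$ and $\kappa\le1/80$.

The scale $M$ makes the expert's slack $\Delta$ negligible. The growth of $\lambda_t$ gradually lowers the displayed precision, which prevents the weak features of an infinite-dimensional kernel from stalling the cancellation.

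The conditions (2) can be met whenever $\hat\gamma(t)=O(t^a)$ and $\breve\gamma(t)=O(t^{a'})$ with $a+a'<1$. This includes every pair of finite-rank or squared exponential kernels on a bounded domain. The AI needs only upper bounds on $\hat\gamma,\hat B,\Delta$ and a lower bound on $\alpha$.

## 5 Examples

**The expert knows the variables and the AI knows the smoothness.** Let $\mathbb X=[0,1]^d$, and let the AI use a Matérn kernel with RKHS $H^p([0,1]^d)$. The expert knows that $f^\star$ depends only on a set $A$ of $k$ coordinates, $1\le k<d$. On those coordinates the expert uses a rougher Matérn kernel, with RKHS $H^{pk/d}([0,1]^k)$.

Both information gains have order $t^{d/(2p)}$. The minimax regret over either partner's unit ball is therefore $\tilde\Theta(S^{1/2+d/(4p)})$.

**Corollary 4.** *In this setting, let $p\ge5d/2$ be an integer and assume (A2) and (A3). For fixed $d,p,\alpha,\delta$, BO-Rehearse can be tuned without knowledge of $A$ so that, with probability at least $1-7\delta$,*
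$$R_S=\tilde O\big(S^{1/2+k/(4p)}\big).$$

The exponent is strictly below that of both partners. The bound includes the cost of rehearsal, at one proposal per batch, and it holds even for a purely greedy expert.

**A smooth kernel on private features.** The simulated experts of Gupta et al. apply a squared exponential kernel to hand-made features. Then $G$ may have full rank, and $U_0$ imposes no restriction. Under (A4), Theorem 1 instead restricts the AI to $U_r$. Each eigenvalue above $r^2$ contributes at least $\ln2$ to $\ln\det(I+r^{-2}G)$, so $\dim U_r\le1+3\hat\gamma(r^{-2})$, however large $Z$ is.

**An unreliable expert.** After batch $Q$, the expert's slot can be used to continue the original run with $\breve K$. The batch regret then also satisfies the AI-alone bound, whatever the expert did.

## 6 Conclusion

Under (A1)–(A3), proposals on hypothetical data carry enough information to restrict the AI's model to the expert's feature space. The team's rate is then governed by the intersection of the two models, and can be polynomially better than the minimax rate of each. Sharing true results with a GP-UCB expert does not achieve this in general.

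## A Appendix

### A.1 Notes on Maximum Information Gain

For positive semidefinite $X$ and $Y$,
$$\det(I+X+Y)\le\det(I+X)\det(I+Y).\tag{4}$$
Writing $\gamma_K$ in terms of Gram matrices, it follows that $\gamma_K$ is monotone and subadditive in $K$. We also have $\gamma_{cK}\le c\gamma_K$ for $c\ge1$, and $\gamma_K(t)\le\frac t2\sup_xK(x,x)$. A kernel of rank $m$ has $\gamma_K(t)\le\frac m2\ln(1+t)$.

The usual gain $\gamma_t$ restricts $\pi$ to empirical measures of $t$ points, so $\gamma_t\le\gamma_K(t)$. Conversely, draw $x_1,\dots,x_t$ independently from $\pi$, and let $\sigma_i^2$ be the posterior variance after $i$ points. Operator convexity of the inverse gives
$$\frac{2\gamma_t}{\ln2}\ge\sum_{i=0}^{t-1}\mathbb E\sigma_i^2(x_{i+1})\ge\sum_{i=0}^{t-1}\operatorname{tr}\Sigma_\pi(I+i\Sigma_\pi)^{-1}\ge\ln\det(I+t\Sigma_\pi).$$
Hence $\gamma_K(t)\le2\gamma_t$.

We recall the standard elimination bound with its short proof.

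**Lemma 5.** *Let $\|f^\star\|_K\le\sqrt2$ and $T\le S$. With probability at least $1-\delta$, the regret of phased elimination over $T$ experiments, against the best design in $\mathbb X_0$, is $O(\sqrt{T(1+\gamma_K(T))\ln(|\mathbb X_0|S/\delta)})$.*

*Proof.* Use phases of lengths $t=1,2,4,\dots$, each with its own data. Within a phase, repeatedly sample the surviving design of largest posterior variance. At the end of the phase that variance is at most $\bar\sigma^2=3\gamma_K(t)/t$.

The designs do not depend on the phase's noise. So, with probability at least $1-\delta$, every end-of-phase posterior mean of a surviving design is accurate to $\beta\bar\sigma$, where $\beta=\sqrt2+\sqrt{2\ln(2|\mathbb X_0|S/\delta)}$. Discard the designs whose mean is more than $2\beta\bar\sigma$ below the largest. The best design survives, and each survivor has gap at most $4\beta\bar\sigma$. Summing over phases gives the bound. ∎

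### A.2 The Cancellation Lemma

Consider one check. Write $\ell_L=\xi-\nu$, where $\nu=\sum_t\eta_t([x_t^+]-[x_t^-])$. Whatever the expert proposes,
$$\|\nu\|_1\le\frac{4\sqrt\Gamma}{\alpha}\cdot\frac{\kappa}{1-e^{-\kappa/2}}\le\frac{9\sqrt\Gamma}\alpha.\tag{5}$$

**Lemma 6.** *With probability at least $1-3\delta/J$, we have $|\ell_L(f^\star)|\le\epsilon/\sqrt J$.*

*Proof.* Unmarked norms and inner products are those of $\hat{\mathcal H}$. Put $\|h\|_t^2=W_t(h^2)+\lambda_t\|h\|^2$, and define $\mu_t$ by $\ell_t(h)=\langle\mu_t,h\rangle_t$ for all $h$. The two displayed datasets have posterior means $\pm M\mu_t$. Let
$$\Phi_t=\|\mu_t\|_t^2=\sup_h\{2\ell_t(h)-\|h\|_t^2\}.$$
We will show that $\Phi_t\le\rho_t^2$ for all $t\le L$.

*Step 1: two good events.* Let $P$ be the centering projection on $\mathbb R^Z$. Then $\Phi_0=\zeta^{\rm T}PG(G+\lambda_0I)^{-1}P\zeta$. The matrix in this form has norm at most $1$ and trace at most $\ln\det(I+\Lambda G)\le2\Gamma$. By Gaussian concentration, outside an event of probability $e^{-\Gamma}\le\delta/J$,
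$$\Phi_0\le8\Gamma=\rho_0^2/2.\tag{6}$$

Put $D_th=h(x_t^+)-h(x_t^-)$. Applying (A3) to both datasets gives $D_t\mu_t\ge\alpha\operatorname{osc}\mu_t-e_t$, where $e_t\ge0$ and $\mathbb Ee_t\le2\Delta/M$. By Markov's inequality, outside an event of probability $\delta/J$,
$$\sum_{t<L}\frac{\kappa e_t}{\alpha\rho_L}\le\frac18.\tag{7}$$

Assume (6) and (7). In Steps 2 and 3, suppose inductively that $\Phi_t\le\rho_t^2$, and drop the index $t$ where convenient.

*Step 2: the potential is controlled by oscillation and regularization.* Let $o=\min(\operatorname{osc}\mu,\rho)$, and let $\bar\mu=W(\mu)/W(1)$. Since $1\le W(1)\le2$,
$$W((\mu-\bar\mu)^2)\le\min\{\rho^2,(\operatorname{osc}\mu)^2/2\}\le\rho o.$$
Every $\ell_t$ has total mass zero, so $W(\mu)=-\lambda\langle\mu,1\rangle$. Hence $W(\mu)^2\le\lambda\hat B^2\rho^2$, and
$$\Phi_t\le\rho o+\lambda\|\mu\|^2+\lambda\hat B^2\rho^2.\tag{8}$$

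*Step 3: one update.* We have $h(x^+)^2+h(x^-)^2\ge(Dh)^2/2$ and $\lambda_{t+1}-\lambda_t\ge\kappa\lambda$. Therefore
$$\Phi_{t+1}\le\Phi_t+\sup_h\Big\{-\|h-\mu\|_t^2-2\eta Dh-\frac{(Dh)^2}{4L}-\kappa\lambda\|h\|^2\Big\}.$$
Set $a=D\mu$, $v=\sup_{h\ne0}(Dh)^2/\|h\|_t^2$ and $q=v/(v+2L)$. Use
$$\|h-\mu\|_t^2\ge\frac\lambda2\|h-\mu\|^2+\frac{(Dh-a)^2}{2v},$$
omitting the last term if $v=0$, in which case $D=0$. Maximize the two resulting quadratics separately:
$$\sup_h\Big\{-\frac\lambda2\|h-\mu\|^2-\kappa\lambda\|h\|^2\Big\}=-\frac{\kappa\lambda\|\mu\|^2}{1+2\kappa}\le-\kappa\lambda\|\mu\|^2+2\kappa^2\rho^2,$$
$$\sup_{y\in\mathbb R}\Big\{-\frac{(y-a)^2}{2v}-2\eta y-\frac{y^2}{4L}\Big\}=-(1-q)\Big(2\eta a+\frac{a^2}{4L}\Big)+4Lq\eta^2.$$
Since $a\ge\alpha o-e$ and $\eta=\kappa\rho/(2\alpha)$,
$$2(1-q)\eta a\ge\kappa\rho o-q\kappa\rho^2-\kappa\rho e/\alpha.$$
Combining these bounds with (8) gives $\Phi_{t+1}\le(1-\kappa)\Phi_t+\rho_t^2c_t$, where
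$$c_t=2\kappa^2+q_t\Big(\kappa+\frac{L\kappa^2}{\alpha^2}\Big)+\kappa\lambda_t\hat B^2+\frac{\kappa e_t}{\alpha\rho_t}.$$
Dividing by $\rho_{t+1}^2=e^{-\kappa}\rho_t^2$ yields
$$\Phi_{t+1}/\rho_{t+1}^2\le\Phi_t/\rho_t^2+e^\kappa c_t.\tag{9}$$

*Step 4: summing the errors.* Note that $q_t\le2\ln(1+v_t/(4L))$ and
$$\|h\|_t^2\ge\Lambda^{-1}\|h\|^2+\frac1{4L}\sum_{i<t}(D_ih)^2 .$$
The rank-one determinant identity then gives
$$\sum_{t<L}q_t\le2\ln\det\Big(I+\frac\Lambda{4L}\sum_{t<L}D_t\otimes D_t\Big)\le4\hat\gamma(\Lambda)\le4\Gamma.$$
The middle inequality holds because $\frac1{4L}\sum_tD_t\otimes D_t\preceq\Sigma_\pi$, with $\pi$ the empirical measure of the $2L$ proposals.

Also $\sum_t\kappa\lambda_t\le\lambda_L=1/(8\hat B^2)$. Together with (7), this gives
$$\sum_{t<L}c_t\le\frac{10u^2\Gamma}{\alpha^2L}+\frac18+\frac18\le\frac38 .$$
This estimate does not use the induction hypothesis. Since $\frac12+\frac38e^{1/80}<1$, (6) and (9) close the induction.

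*Step 5: evaluating the check.* We have $\rho_L^2=128\hat B^2\Gamma/\Lambda$ and $\|\hat f\|_L^2\le\frac{17}8\hat B^2$. Thus
$$|\ell_L(\hat f)|\le\rho_L\|\hat f\|_L\le17\hat B^2\sqrt{\Gamma/\Lambda}.$$
The variable $\xi(f^\star-\hat f)$ is a centered Gaussian with variance at most $1/\Lambda$. Its absolute value is at most $\sqrt{2\Gamma/\Lambda}$, outside an event of probability $e^{-\Gamma}\le\delta/J$. Using (5) for $\nu(f^\star-\hat f)$, and then (2),
$$|\ell_L(f^\star)|\le\frac{28\hat B^2}\alpha\sqrt{\frac\Gamma\Lambda}\le\frac\epsilon{\sqrt J}.\qquad∎$$

### A.3 The Detection Lemma

**Lemma 7.** *Let $g$ be fixed before a check begins, with $\operatorname{dist}(g)\ge4\epsilon$. Conditionally on the past, $|\ell_L(g)|\ge\epsilon$ with probability at least $1/2$.*

*Proof.* Let $v$ be the unit vector along the component of $g|_Z$ orthogonal to $U_r$. Then $v$ is orthogonal to the constants, and $v^{\rm T}Gv\le r^2$. Write $\zeta=\zeta'+\chi v$, with $\chi\sim N(0,1)$ independent of $\zeta'$. If $\xi'$ is the measure built from $\zeta'$, then
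$$\ell_L(g)=\chi\operatorname{dist}(g)+\xi'(g)-\nu(g).\tag{10}$$

Consider a comparison run in which the displayed data are built from $\zeta'$. In that run $(\xi',\nu)$ is independent of $\chi$. The right side of (10) then lies in $(-\epsilon,\epsilon)$ with probability at most $2\epsilon/(\sqrt{2\pi}\operatorname{dist}(g))<1/4$.

It remains to compare the runs. For $h\in\hat{\mathcal H}$, we have $|(\xi-\xi')(h)|\le|\chi|r\|h\|_{\hat K}$. As long as the proposals agree, both runs display the same designs and precisions, and their functions $\mu_t$ differ by at most $|\chi|r/\sqrt{\lambda_t}$ in $\|\cdot\|_t$.

If $r=0$, the posterior means coincide. By (A2), the joint law of $\zeta$ and the proposals is then the same in both runs.

Otherwise, the norm in (A4) is $\|\cdot\|_t/\sqrt{\lambda_t}$. Each proposal can therefore be coupled with failure probability at most $HM\Lambda r|\chi|$. The two joint laws differ in total variation by at most $2LHM\Lambda r\,\mathbb E|\chi|\le1/4$. ∎

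### A.4 The Regret Bound

For $g\in\breve{\mathcal H}$, put
$$\|g\|_{(j)}^2=\|g\|_{\breve K}^2+\epsilon^{-2}\sum_{i\le j}\ell^{(i)}(g)^2=\langle g,A_jg\rangle_{\breve K}.$$
The norm of $K_{\rm team}$ is $\|\cdot\|_{(J)}$.

**Lemma 8.** *With probability at least $1-2\delta$, every $g\in\breve{\mathcal H}$ satisfies $\operatorname{dist}(g)\le4\epsilon\|g\|_{(J)}$.*

*Proof.* We first bound $\det A_J$ from above. We have $\ell\otimes\ell\preceq2\xi\otimes\xi+2\nu\otimes\nu$ for each check, so by (4) the noise and the corrections can be treated separately.

By Cauchy–Schwarz, (5) and (2), we have $2\epsilon^{-2}\sum_j\nu_j\otimes\nu_j\preceq\Lambda\Sigma_\pi$ for some probability measure $\pi$. The corrections thus contribute at most $2\breve\gamma(\Lambda)$ to $\ln\det A_J$.

For the noise, let $A$ be positive definite and let $w$ be a random vector with second moment $\Sigma$. Then
$$\mathbb E\det(A+w\otimes w)=\det A\,(1+\operatorname{tr}A^{-1}\Sigma)\le\det(A+\Sigma).$$
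The $\xi_j$ are independent, with $\mathbb E\,\xi_j\otimes\xi_j\preceq\Sigma_{W_0}$. Applying the last display $J$ times, and using $2J/\epsilon^2\le\Lambda$, gives
$$\mathbb E\det\Big(I+2\epsilon^{-2}\sum_j\xi_j\otimes\xi_j\Big)\le e^{2\breve\gamma(\Lambda)}.$$
By Markov's inequality, with probability at least $1-\delta$,
$$\ln\det A_J\le4\breve\gamma(\Lambda)+\ln(1/\delta)<(J/4)\ln2.\tag{11}$$

Call stage $j$ *unfinished* if some $g$ has $\|g\|_{(j)}=1$ and $\operatorname{dist}(g)>4\epsilon$. For any such $g$,
$$\det A_{j+1}/\det A_j\ge1+\epsilon^{-2}\ell^{(j+1)}(g)^2 .$$
By Lemma 7, the determinant at least doubles with conditional probability at least $1/2$.

Let $X_j$ indicate that stage $j-1$ is finished or that check $j$ at least doubles the determinant. The Azuma–Hoeffding inequality gives $\sum_jX_j\ge J/4$, outside an event of probability $e^{-J/8}\le\delta$. If stage $J$ were unfinished, all earlier stages would be too. There would then be at least $J/4$ doublings, contradicting (11). ∎

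**Proof of Theorem 1.** If $Q\ge S$, Lemma 5 suffices. Otherwise, Lemma 6 and a union bound give $\|f^\star\|_{K_{\rm team}}^2\le2$ with probability at least $1-3\delta$.

On the event of Lemma 8, $\|g\|_{K_\epsilon}^2\le17\|g\|_{K_{\rm team}}^2$ for all $g$. Hence $K_{\rm team}\preceq17K_\epsilon$ and $\gamma_{K_{\rm team}}\le17\gamma_{K_\epsilon}$. Also $K_{\rm team}\preceq\breve K$, so its diagonal is at most $1$.

Apply Lemma 5 to the first $Q$ batches with $\breve K$, and to the remaining batches with $K_{\rm team}$. The restriction to $\mathbb X_0$ costs at most $\sqrt S$. The failure probabilities sum to at most $7\delta$. ∎

**Proof of Corollary 2.** The decomposition $\breve{\mathcal H}=\mathcal H_\cap\oplus\mathcal H_\cap^\perp$ remains orthogonal under (1). On the second summand,
$$\|g\|_\infty\le\|g\|_{\breve K}\le(\epsilon/\omega)\|g\|_{K_\epsilon}.$$
Hence $K_\epsilon=K_\cap+K'$ with $K'(x,x)\le1/S$, and $\gamma_{K_\epsilon}(S)\le\gamma_{K_\cap}(S)+1/2$. The finite-rank bound of A.1 lets us satisfy (2) with $J=\tilde O(\breve m)$ and $\Gamma=\tilde O(\hat m)$. Now apply Theorem 1. ∎

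**Proof of Corollary 4.** Constants may depend on the two kernels. Assumption (A1) holds with $\hat\epsilon=0$ and constant $\hat B$, because $H^p([0,1]^k)$ embeds in $H^{pk/d}([0,1]^k)$. The objective is Lipschitz, so a grid of size polynomial in $S$ serves as $\mathbb X_0$.

Divide $\mathbb X$ into cubes of side $h\asymp S^{-1/(2p-d)}$. Let $\mathcal I$ be piecewise tensor-product Lagrange interpolation of degree $p-1$, and let $Z$ be its grid of nodes. Standard estimates (Brenner and Scott, 2008, Chapter 4) give
$$\|g-\mathcal Ig\|_\infty\le Ch^{p-d/2}\|g\|_{H^p},\qquad\|\mathcal Iv\|_\infty\le C\max_Z|v|.$$
Take $\epsilon=(nS)^{-1/2}$ and $r=0$.

Suppose $\|g\|_{K_\epsilon}\le1$. Then $g|_Z$ is uniformly within $S^{-1/2}$ of a grid function that depends only on the coordinates in $A$. The interpolant of that function also depends only on those coordinates, and it is uniformly within $CS^{-1/2}$ of $g$. Let $\bar g$ be the average of $g$ over the other coordinates. It follows that
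$$\|g-\bar g\|_\infty\le CS^{-1/2},\qquad\|\bar g\|_{H^p([0,1]^k)}\le C.$$

The map $g\mapsto\bar g$ is linear. Hence $K_\epsilon\preceq CK_1+K_2$, where $K_1$ is a Matérn kernel for $H^p([0,1]^k)$ and $K_2(x,x)\le C/S$. Thus $\gamma_{K_\epsilon}(S)=O(S^{k/(2p)})$.

It remains to bound the cost of rehearsal. Put $a=d/(2p)\le1/5$, so that $\epsilon^{-2}\asymp S^{1/(1-a)}$. The conditions (2) hold with $J,\Gamma\asymp\Lambda^a$ and $\Lambda\asymp\epsilon^{-2/(1-2a)}$. Then $Q=\tilde O(\Lambda^{2a})$ and
$$Q\breve\gamma(Q)=\tilde O\Big(S^{\frac{2a(1+a)}{(1-a)(1-2a)}}\Big)=\tilde O(S),$$
because the exponent is at most $1$ when $a\le1/5$. Theorem 1 completes the proof. ∎

### A.5 The Lower Bounds

Both parts of Theorem 3 use a standard change of measure.

**Lemma 9.** *Let $T\ge m\ge40$ and $\theta=\frac1{10}\sqrt{m/T}$. Consider $m$ possibly random instances and distinct designs $x_1,\dots,x_m$. In instance $l$, the objective equals $\theta$ at $x_l$ and lies in $[0,\theta/\sqrt m]$ elsewhere. Allow initial observations at up to $m+1$ distinct designs.*

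*Let $P_l^0$ be the law of the designs in the first $T$ batches when the team has the kernels of instance $l$ but all outcomes are pure noise. If some law $P_0$ satisfies $\frac1m\sum_l\mathrm{TV}(P_l^0,P_0)\le\frac1{10}$, then $\mathbb ER_T\ge\sqrt{mT}/80$ on some instance.*

*Proof.* Let $E_l$ be the event that $x_l$ is chosen at most $20T/m$ times. There are $2T$ choices, so $\frac1m\sum_lP_0(E_l)\ge0.9$. Hence $\frac1m\sum_lP_l^0(E_l)\ge0.8$.

Stop the process as soon as $E_l$ fails, before the next outcomes are revealed. The KL divergence between the stopped pure-noise process and the stopped true process is at most
$$\frac{\theta^2}2\Big(\frac{20T}m+1+\frac{2T+m}m\Big)\le0.12 .$$
By Pinsker's inequality, the average true probability of $E_l$ exceeds $1/2$. On $E_l$, at least $T/2$ batches miss $x_l$, and each costs at least $\theta/2$. ∎

**Proof of Theorem 3(a).** Let $\mathbb X=\{x_0,\dots,x_m,z_1,\dots,z_m\}$ and $\tau=S^{-16}$. The AI's features in $\mathbb R^{m+1}$ are
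$$x_j\mapsto e_j,\qquad z_j\mapsto(1-\tau)e_0+\tau e_j .$$
Expert $l$ has the same features, except that $z_j\mapsto e_0$ for $j\ne l$. The objective has coefficient vector $\theta e_l$ in both models, with $\theta$ as in Lemma 9 for $T=S$.

The intersection consists of the coefficient vectors $\vartheta$ with $\vartheta_j=\vartheta_0$ for all $j\ne l$, so it has dimension two. A general $g\in\breve{\mathcal H}$ satisfies $\tau|\vartheta_j-\vartheta_0|\le2\sqrt n\operatorname{dist}(g)$ for $j\ne l$. We may therefore take $\omega=\tau/(4m)$. Since $\|1\|_{\hat K}=\sqrt{m+1}$, the instances lie in $\mathcal C(m,2)$.

Start with one observation at each $x_j$, and break ties in the order in which $\mathbb X$ is listed. The acquisition function is convex in the feature vector, so the expert always proposes some $x_j$.

Let $P_0$ be the pure-noise law for the null expert, who maps every $z_j$ to $e_0$. Group the designs by their null feature, and draw a noise sequence for each group in advance. After $i\ge1$ observations in group $j$, the null acquisition value at $x_j$ is
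$$\frac{Y_{j,i}}{i+1}+\frac{\hat\beta_s^{1/2}}{\sqrt{i+1}},$$
where $Y_{j,i}$ is the sum of the group's first $i$ noise variables and $\hat\beta_s^{1/2}\le S$ is the multiplier.

There are at most $4S$ observations. With probability at least $0.99$, their absolute values sum to at most $400S$. On these data, passing to expert $l$ changes the regularized design matrix and the response vector by $O(\tau S)$. Both matrices dominate $I$. So the acquisition value at each $x_j$ changes by
$$O(\tau S^2+S\sqrt{\tau S})=O(S^{-13/2}).$$

Over all batches, pairs of distinct groups and sample counts, there are $O(S^5)$ differences of null acquisition values. Each is Gaussian with standard deviation $\Omega(S^{-1/2})$. The probability that any of them is small enough to change sign is $O(1/S)$.

With shared noise and shared AI randomness, the two runs therefore agree with probability at least $0.99-O(1/S)$. Lemma 9 applies. ∎

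**Proof of Theorem 3(b).** For the term $\sqrt{kS}$, apply Lemma 9 to $k$ designs with identity kernels.

For the other term, we adapt the information argument for set disjointness (Bar-Yossef et al., 2004). Clarkson and Woodruff (2009) prove a related one-way bound for matrix rank. Put $T=\min\{S,\lfloor m^2/(200\ln6m)\rfloor\}$, which is at least $m$ for large $m$.

*The instances.* The designs are $x_0,\dots,x_m$, then $x_1',\dots,x_m'$, and $z_{l,i}$ for $1\le l\le m$ and $i\in\{1,2,3\}$. Independently for $1\le j,l\le m$, draw a uniformly random pair $(a_{jl},b_{jl})$ of distinct elements of $\{1,2,3\}$.

The expert's space is spanned by the constant function, the indicators $1_{x_1},\dots,1_{x_m}$, and the functions
$$\psi_j=1_{x_j'}+\sum_l1_{z_{l,a_{jl}}},\qquad j=1,\dots,m.$$
For an index $j$ chosen below, the AI's space is defined by
$$g(x_0)=0,\qquad g(x_{j'}')=0\ \ (j'\ne j),\qquad g(z_{l,b_{jl}})=g(x_l)/m\ \ (1\le l\le m).$$
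The kernels are the Euclidean orthogonal projections onto these spaces, whose dimensions are $2m+1$ and $3m+1$. This defines the null distribution.

Instance $l$ is obtained by resetting $a_{jl}$ to $b_{jl}$. The intersection is then spanned by $1_{x_l}+\psi_j/m$, and we take $f^\star$ to be $\theta$ times this function.

To bound $\omega$, let $g\in\breve{\mathcal H}$ and $e=\sqrt n\operatorname{dist}(g)$. The nearest function in the expert's space has constant coefficient at most $e$ in absolute value, and coefficients at most $2e$ on $\psi_{j'}$ for $j'\ne j$. So, on the designs $x'$ and $z$, the function $g$ is uniformly within $2me$ of a multiple of $\psi_j$. The last constraint then puts $g$ uniformly within $2m^2e$ of the intersection. We may take $\omega=1/(12m^3)$, so the instances lie in $\mathcal C(m,1)$.

*The information bound.* Let $\Pi$ be the expert's first $T$ proposals, and condition throughout on the coins. Under the null distribution, the $a_{jl}$ are independent given $b$. The quantities $I_{jl}=I(a_{jl};\Pi\mid b)$ therefore sum to at most $T\ln6m$.

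Fix $j$, $l$ and all entries of $b$ other than $b_{jl}$. Let $\pi_i$ be the law of $\Pi$ given $a_{jl}=i$. It does not depend on $b_{jl}$, because the team is one-way. By Pinsker's inequality,
$$I_{jl}\ge\tfrac12\,\mathbb E\,\mathrm{TV}(\pi_i,\pi_{i'})^2,$$
where the expectation includes a uniformly random pair $i\ne i'$.

Given $b_{jl}=i$, resetting $a_{jl}$ changes the law of $\Pi$ from the average of the other two laws to $\pi_i$. The joint law of $(\Pi,b)$ and the coins thus changes by at most $\sqrt{2I_{jl}}$ in total variation. By Cauchy–Schwarz, some $j$ satisfies
$$\frac1m\sum_l\sqrt{2I_{jl}}\le\frac{\sqrt{2T\ln6m}}m\le\frac1{10}.$$
Under pure noise, all designs are generated from $\Pi$, $b$, the coins and independent noise. Lemma 9 applies and gives $\mathbb ER_S\ge\sqrt{mT}/80$ on some instance. Taking the larger of the two lower bounds proves the claim. ∎

### A.6 Discussion of Limitations

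The results are theoretical and have not been tested with people. The expert must treat each hypothetical dataset separately and compute its posterior mean exactly, although the displayed values may be very large. The kernel must stay fixed during rehearsal, whereas BO-Muse allows it to evolve.

The checks transfer the expert's feature space, or its effective feature space under (A4). They do not transfer the expert's norm within that space. If $U_r=\mathbb R^Z$, Theorem 1 gives only the AI's own rate, which may be worse than that of a well-tuned expert working alone.

Theorem 3(a) is a worst-case statement that uses inverse-polynomially small differences between features. Theorem 3(b) covers one-way teams only. We do not determine whether questions tailored to the AI's kernel can shorten the rehearsal.
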